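\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sel}{sel}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\MM}{\mathsf M}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Universality of the Outer Approximation Method for Smooth or Monotone Variational Inequalities in Hilbert Spaces of Dimension at Least Three}
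\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F$ be an operator on a real Hilbert space of dimension at least three, Lipschitz continuous on bounded sets and either continuously differentiable or monotone. We consider variational inequalities over those closed and convex subsets of a known ball on which $F$ is bounded away from zero. The set is accessible only through a boundedly regular cutter. We prove that if any algorithm converges in norm to a solution of all these problems, then so does the outer approximation method, with its iterates kept in the ball. Both happen exactly when $F$ is strictly pseudomonotone and of class $(S)_+$ on such sets. The competing algorithm may know $F$ completely, use unlimited memory and computation, and be randomized, with any fixed success probability above $1/2$. In particular, a nonzero bounded linear operator admits a convergent algorithm if and only if it is strongly monotone. For monotone $F$, a regularized form of the method also covers sets containing zeros of $F$. In dimension at least four, the same characterization holds for boundedly regular intersections of two sets given by their metric projections. It fails in the plane, and it fails for general Lipschitz continuous operators.

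\medskip
\noindent\textbf{AMS Subject Classification:} 47H05; 47H09; 47J20; 47J25; 65K15.
\end{abstract}

\section{Introduction}

Throughout, $\HH$ denotes a real Hilbert space. For an operator $F\colon\HH\to\HH$ and a nonempty, closed and convex set $C\subseteq\HH$, the \textit{variational inequality} VI($F$, $C$) asks for a point $x^*\in C$ such that
\begin{equation}
\la Fx^*,z-x^*\ra\ge0\quad\text{for all }z\in C.
\end{equation}
We write $S(C)$ for its solution set.

If the metric projection $P_C$ is available, then iterative regularization \cite{BP} converges in norm to a solution for every monotone and Lipschitz continuous $F$ with $S(C)\neq\emptyset$. Often one has less, namely, an operator $T$ with $\fix T=C$ each value of which determines a half-space containing $C$. Such operators are called \textit{cutters}. The \textit{outer approximation method} is designed for this situation. Its basic form is
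\begin{equation}\label{eq:intro}
x^{k+1}:=P_{H_k}(x^k-\lambda_kFx^k),\qquad H_k:=\{z\mid\la z-Tx^k,x^k-Tx^k\ra\le0\},
\end{equation}
where $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$.

Fukushima \cite{Fu} introduced the method in $\RR^n$ for subgradient projections. More general half-spaces were allowed by Censor and Gibali \cite{CG}, Cegielski \textit{et al.} \cite{CGRZ13} and Gibali \textit{et al.} \cite{GRZ15}. Our starting point is the theorem of Gibali, Reich and Zalas \cite[Theorem 3.1]{GRZ}, who proved norm convergence in Hilbert space for a Lipschitz continuous, strongly monotone $F$ and boundedly regular cutters; see \cite{CGRZ19} for split constraints. Bounded regularity is a qualitative assumption. It involves neither an error bound nor an interior point, and in $\RR^n$ every continuous cutter satisfies it.

The results known to us which go beyond strong monotonicity either conclude less or assume more about the constraint. Yamada and Ogura \cite{YO} showed, for the closely related hybrid steepest descent method with a paramonotone $F$ in finite dimensions, that the distance to the solution set tends to zero. For monotone $F$ and a known Slater point, Bello Cruz and Iusem \cite{BI} obtained weak convergence of averages, and D\'iaz Mill\'an \cite{DM} obtained norm convergence with the help of an additional oracle. Bo\c t \textit{et al.} \cite{BCCH} have recently proved weak convergence of averages for hierarchical monotone problems under a summability condition of the type introduced by Attouch and Czarnecki \cite{AC}. On the negative side, Zhang \textit{et al.} \cite{ZCXZ} ruled out uniform finite-horizon guarantees on the absolute error of zero-respecting methods in convex bilevel optimization. Their result does not exclude convergence on every individual problem.

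This leaves two questions. For which operators $F$ does \eqref{eq:intro} converge for every boundedly regular cutter? Can a better method, using extragradient steps, anchoring, inner loops or stored cuts, enlarge this class, as happens when $P_C$ is available?

We answer both questions when $\dim\HH\ge3$ and $F$ is Lipschitz continuous on bounded sets and either continuously differentiable or monotone. No monotonicity of any kind is assumed in the first case. We consider sets $C$ which lie in a known ball and on which $F$ is bounded away from zero, so that the constraint is active, and we keep the iterates in the ball. Theorem \ref{th:main} states that the outer approximation method converges in norm for all such problems \textit{whenever any algorithm does}. This occurs precisely when $F$ is strictly pseudomonotone and of class $(S)_+$ on all such sets. For monotone $F$, a regularization term removes the restriction concerning the zeros of $F$.

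It follows that, for a nonzero bounded linear operator in dimension at least three, the strong monotonicity assumed in \cite{GRZ} is necessary for the existence of any convergent algorithm (Corollary \ref{th:linear}). In infinite dimensions, there are even strictly convex quadratic problems for which a weakly convergent algorithm exists, but a norm convergent one does not (Example \ref{ex:weak}).

The main part of the theorem is its necessity statement. We hide a decreasing sequence of sets in a hyperplane which the algorithm never finds, in such a way that the corresponding solutions do not settle. The proof borrows the idea of a resisting oracle from Nemirovsky and Yudin \cite{NY}, and its diagonal form is in the spirit of Gold's work on identification in the limit \cite{Go}. That a nonexpansive operator gives only one-sided information about its fixed point set is familiar from computable analysis; see Neumann \cite{Ne}. Our algorithms, however, receive exact answers and need not be computable. The sufficiency proof uses the first-order criterion of Crouzeix and Ferland \cite{CF}, Bruck's ergodic argument \cite{Bru} and a Young measure argument of the kind used in compensated compactness \cite{Ta}.

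Section \ref{sec:prel} fixes the terminology. The main theorem is stated and proved in Section \ref{sec:main}, and Section \ref{sec:two} carries it over to metric projections. Section \ref{sec:ex} contains consequences, together with examples concerning the hypotheses.

\section{Preliminaries}\label{sec:prel}

We denote by $B(x,r)$ the closed ball with center $x$ and radius $r$, by $d(x,C)$ the distance from $x$ to $C$, and we set $a_+:=\max\{a,0\}$. \textit{From now on, $F\colon\HH\to\HH$ is Lipschitz continuous on bounded sets.} Derivatives are understood in the sense of Fr\'echet.

\subsection{Cutters and regularity}

\begin{definition}
An operator $T\colon\HH\to\HH$ with $\fix T\ne\emptyset$ is
\begin{itemize}
\item a \textit{cutter} if $\la z-Tx,x-Tx\ra\le0$ for all $x\in\HH$ and $z\in\fix T$;
\item \textit{firmly nonexpansive} if $\|Tx-Ty\|^2\le\la Tx-Ty,x-y\ra$ for all $x,y\in\HH$;
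\item \textit{boundedly regular} if $d(x^k,\fix T)\to0$ for each bounded sequence with $Tx^k-x^k\to0$.
\end{itemize}
A pair of intersecting closed and convex sets $C',C''$ is \textit{boundedly regular} if $d(x^k,C'\cap C'')\to0$ for each bounded sequence with $d(x^k,C')+d(x^k,C'')\to0$.
\end{definition}

We use the following standard facts \cite{BC11,Ce}. A firmly nonexpansive operator with a fixed point is a cutter. For a continuous convex function $g$, the operator $\prox_g$, which maps $q$ to the minimizer of $\frac12\|\cdot-q\|^2+g$, is firmly nonexpansive, and its fixed points are the minimizers of $g$. If $H$ is closed and convex, $z\in H$ and $\alpha\in(0,2)$, then
\begin{equation}\label{eq:sqne}
\|x+\alpha(P_Hx-x)-z\|^2\le\|x-z\|^2-\alpha(2-\alpha)\,d(x,H)^2.
\end{equation}

\subsection{Generalized monotonicity}

\begin{definition}
A nonempty, bounded, closed and convex set $C$ is \textit{admissible} if $\inf_{x\in C}\|Fx\|>0$.
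\end{definition}

If $C$ is admissible, then so is $\{x\mid d(x,C)\le r\}$ for small $r>0$. In particular, every point at which $F$ does not vanish is the center of an admissible ball.

\begin{definition}[see \cite{Bro,KS}]
Let $C$ be closed and convex. On $C$, the operator $F$ is
\begin{itemize}
\item \textit{pseudomonotone} if $\la Fx,y-x\ra\ge0$ implies $\la Fy,y-x\ra\ge0$ for all $x,y\in C$;
\item \textit{strictly pseudomonotone} if $\la Fx,y-x\ra\ge0$ implies $\la Fy,y-x\ra>0$ for all distinct $x,y\in C$;
\item \textit{of class} $(S)_+$ if $z^k\in C$, $z^k\rightharpoonup z$ and $\limsup_k\la Fz^k,z^k-z\ra\le0$ imply $z^k\to z$.
\end{itemize}
\end{definition}

A strongly monotone operator has all three properties. The first lemma is classical.

\begin{lemma}\label{th:minty}
Let $F$ be pseudomonotone on a nonempty, closed and convex set $C$. Then
\begin{equation}\label{eq:minty}
S(C)=\{x\in C\mid\la Fz,z-x\ra\ge0\text{ for all }z\in C\}.
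\end{equation}
This set is closed and convex, it is nonempty if $C$ is bounded, and it has at most one element if $F$ is strictly pseudomonotone on $C$.
\end{lemma}

\begin{proof}
The inclusion ``$\subseteq$'' and the last assertion follow from the definitions. For ``$\supseteq$'', replace $z$ by $x+\tau(z-x)$ and let $\tau\downarrow0$. Since $S(D)\neq\emptyset$ for every nonempty, finite-dimensional, compact and convex $D$ \cite{HS}, any finitely many of the inequalities in \eqref{eq:minty} have a common solution in $C$. Weak compactness now gives existence.
\end{proof}

If $F$ is monotone, then a nonempty, bounded, closed and convex set which is not admissible contains a zero of $F$. Indeed, if $z^k\rightharpoonup x$ and $Fz^k\to0$, then $\la Fz,z-x\ra\ge0$ for all $z\in\HH$, and so $Fx=0$ by \eqref{eq:minty} with $C=\HH$.

We also need a quantitative form of pseudomonotonicity.

\begin{definition}
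The operator $F$ satisfies \textit{condition} (Q) if for each admissible $C$ there is $\Lambda\ge1$ such that, with $\omega(a):=\min\{\Lambda a,a/\Lambda\}$,
\begin{equation}\label{eq:Q}
\la Fy,y-x\ra\ge\omega\big(\la Fx,y-x\ra\big)\quad\text{for all }x,y\in C.
\end{equation}
\end{definition}

The function $\omega$ is an increasing, positively homogeneous homeomorphism of $\RR$. Monotone operators satisfy (Q) with $\Lambda=1$. Part (i) of the next lemma is a quantitative version of a criterion from \cite{CF}.

\begin{lemma}\label{th:Q}
\begin{enumerate}[(i)]
\item If $F$ is continuously differentiable and
\begin{equation}\label{eq:CF}
\la F'(x)d,d\ra\ge0\quad\text{whenever }Fx\ne0\text{ and }\la Fx,d\ra=0,
\end{equation}
then $F$ satisfies {\rm(Q)}.
\item Let $F$ satisfy {\rm(Q)}, let $C$ be admissible and let $x,z^k\in C$. Put $\varphi_k(\tau):=\la F(x+\tau(z^k-x)),z^k-x\ra$. If $\liminf_k\varphi_k(0)\ge0\ge\limsup_k\varphi_k(1)$, then $\varphi_k\to0$ uniformly on $[0,1]$.
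\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\|F\|\ge\gamma>0$ and $\|F'\|\le L$ on $C$. For $x,y\in C$, put $d:=y-x$ and $\varphi(\tau):=\la F(x+\tau d),d\ra$. Fix $\tau\in[0,1]$, let $A:=F'(x+\tau d)$ and write $d=d_0+d_1$, where $d_0$ is orthogonal and $d_1$ is parallel to $F(x+\tau d)$. Then $\|d_1\|\le|\varphi(\tau)|/\gamma$, and \eqref{eq:CF} gives
\[
\varphi'(\tau)=\la Ad_0,d_0\ra+\la Ad_0,d_1\ra+\la Ad_1,d\ra\ge-c\,|\varphi(\tau)|,\qquad c:=2L\diam(C)/\gamma.
\]
Comparison with the equation $\psi'=-c|\psi|$ yields \eqref{eq:Q} with $\Lambda=\exp(c)$.

(ii) By \eqref{eq:Q} and homogeneity, $\omega(\varphi_k(0))\le\varphi_k(\tau)\le\omega^{-1}(\varphi_k(1))$ for all $\tau\in[0,1]$.
\end{proof}

\subsection{Algorithms}

An \textit{oracle} is a map which assigns answers to queries. An \textit{algorithm} consists of a probability space of seeds and, for each $k=0,1,2,\ldots$, two maps. They assign to the seed and to the first $k$ answers an output $x^k\in\HH$ and the next query. We only require that these maps produce strongly measurable random variables when the answers are such variables. For a \textit{deterministic} algorithm, which has a single seed, this is no restriction at all. The maps may depend on $F$ in any way. Inner loops and line searches are covered by repeating an output.

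\begin{definition}\label{def:solv}
We say that $F$ is \textit{solvable by cutters} if for every closed ball $B$ there are an algorithm and a number $\varrho>1/2$ with the following property. Whenever $T$ is firmly nonexpansive and boundedly regular, $C:=\fix T$ is an admissible subset of $B$ and $S(C)\ne\emptyset$, the outputs obtained with the oracle $q\mapsto Tq$ converge in norm to a point of $S(C)$ with probability at least $\varrho$.
\end{definition}

This definition is deliberately weak: it asks for no rate and no stopping rule, and it tests the algorithm only on firmly nonexpansive cutters.

\section{Universality of the outer approximation method}\label{sec:main}

Let $C$ be a nonempty, closed and convex subset of a closed ball $B$, and let $T_k$ be cutters with $C\subseteq\fix T_k$. Consider the method
\begin{equation}\label{eq:xk}
x^0\in B;\qquad x^{k+1}:=P_BR_k\big(x^k-\lambda_k(Fx^k+\beta_kx^k)\big),
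\end{equation}
where
\begin{equation}
R_k:=\id+\alpha_k(P_{H_k}-\id),\qquad H_k:=\{z\in\HH\mid\la z-T_kx^k,x^k-T_kx^k\ra\le0\}.
\end{equation}
As in \cite{GRZ}, we assume that $\alpha_k\in[\varepsilon,2-\varepsilon]$ for some $\varepsilon\in(0,1]$, that $\lambda_k\ge0$, $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$, and that there is an integer $s\ge1$ such that, along every subsequence $\{n_k\}_{k=0}^\infty$,
\begin{equation}\label{eq:reg}
\sum_{l=0}^{s-1}\|T_{n_k-l}x^{n_k-l}-x^{n_k-l}\|\to0\quad\Longrightarrow\quad d(x^{n_k},C)\to0.
\end{equation}
Under these assumptions, we call $\{x^k\}_{k=0}^\infty$ a \textit{plain outer approximation sequence for} $C$ if all $\beta_k=0$, and a \textit{regularized} one if
\begin{equation}
0<\beta_{k+1}\le\beta_k\to0,\qquad\lambda_k/\beta_k\to0,\qquad\sum_k\beta_k\lambda_k=\infty.
\end{equation}
One may take, for example, $\lambda_k=1/(k+1)$ and $\beta_k=1/\ln(k+2)$.

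\begin{theorem}\label{th:main}
Let $\dim\HH\ge3$ and let $F\colon\HH\to\HH$ be Lipschitz continuous on bounded sets. Assume that $F$ is either continuously differentiable or monotone. Then the following conditions are equivalent:
\begin{enumerate}[(i)]
\item $F$ is solvable by cutters;
\item on every admissible set, $F$ is strictly pseudomonotone and of class $(S)_+$;
\item for every admissible $C$, every plain outer approximation sequence for $C$ converges in norm to a solution of VI($F$, $C$).
\end{enumerate}
If $F$ is monotone, then they are also equivalent to the following one:
\begin{enumerate}[(i)]
\setcounter{enumi}{3}
\item for every nonempty, bounded, closed and convex $C$, every regularized outer approximation sequence for $C$ converges in norm to a solution of VI($F$, $C$).
\end{enumerate}
\end{theorem}

The plain method is that of \cite{GRZ} followed by $P_B$. This projection only serves to keep the iterates bounded, and the convergence proofs remain valid without it whenever boundedness is known. Condition \eqref{eq:reg} holds with $s=1$ if $T_k=T$ is boundedly regular and $C=\fix T$. Hence each of (iii) and (iv) implies (i).

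Subsection \ref{sec:conv} shows that (ii) implies convergence. The implication from (i) to (ii) occupies Subsections \ref{sec:traps} and \ref{sec:constr}.

\subsection{Convergence analysis}\label{sec:conv}

In this subsection, $\{x^k\}_{k=0}^\infty$ is a plain or regularized outer approximation sequence for $C$. We put $r_k:=\|T_kx^k-x^k\|$, $d_k:=d(x^k,C)$ and $M:=\sup_k\|Fx^k+\beta_kx^k\|<\infty$.

\begin{lemma}\label{th:basic}
For all $z\in C$ and all $k$,
\begin{equation}\label{eq:basic}
\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2\lambda_k\la Fx^k+\beta_kx^k,x^k-z\ra-\tfrac{\varepsilon^2}{2}r_k^2+2M^2\lambda_k^2.
\end{equation}
Moreover, $d_k\to0$.
\end{lemma}

\begin{proof}
Let $u:=x^k-\lambda_k(Fx^k+\beta_kx^k)$. Since $z\in B\cap H_k$, inequality \eqref{eq:sqne} gives $\|x^{k+1}-z\|^2\le\|u-z\|^2-\varepsilon^2d(u,H_k)^2$. Also $r_k=d(x^k,H_k)\le d(u,H_k)+M\lambda_k$, so that $d(u,H_k)^2\ge r_k^2/2-M^2\lambda_k^2$. Expanding $\|u-z\|^2$, we obtain \eqref{eq:basic}.

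The choice $z=P_Cx^k$ leads to $d_{k+1}^2\le d_k^2-\varepsilon^2r_k^2/2+M'\lambda_k$ with a constant $M'$. Fix $\delta>0$. By \eqref{eq:reg}, there is $\eta>0$ such that, for large $k$, the inequality $d_k\ge\delta$ implies $\sum_{l=0}^{s-1}r_{k-l}^2\ge\eta$. Distinguishing the cases $d_k<\delta$ and $d_k\ge\delta$, we find that
\[
d_{k+1}^2\le\max\{2\delta^2,\ d_{k+1-s}^2-\varepsilon^2\eta/4\}
\]
for large $k$. Thus $\limsup_kd_k^2\le2\delta^2$.
\end{proof}

\begin{proposition}\label{th:smooth}
Let $F$ be continuously differentiable and satisfy condition (ii) of Theorem \ref{th:main}. If $C$ is admissible and the sequence is plain, then it converges in norm to the unique solution $x^*$ of VI($F$, $C$).
\end{proposition}

\begin{proof}
The solution exists and is unique by Lemma \ref{th:minty}. Strict pseudomonotonicity on small balls implies \eqref{eq:CF}, and so (Q) holds. We claim that
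\begin{equation}\label{eq:R}
z^k\in C,\quad\limsup_k\la Fz^k,z^k-x^*\ra\le0\quad\Longrightarrow\quad z^k\to x^*.
\end{equation}
To prove this, we may assume that $x^*=0$ and that $z^k\rightharpoonup y\in C$. Since $\la F0,z^k\ra\ge0$, Lemma \ref{th:Q}(ii) shows that $\varphi_k(\tau):=\la F(\tau z^k),z^k\ra\to0$ for all $\tau\in[0,1]$. With $A:=F'(0)$, we have $\varphi_k(\tau)=\varphi_k(0)+\tau\la Az^k,z^k\ra+o(\tau)$ uniformly in $k$. Consequently,
\[
\la F0,z^k\ra\to0,\qquad\la Fz^k,z^k\ra\to0,\qquad\la Az^k,z^k\ra\to0.
\]
On $N:=\{F0\}^\perp$, the form $\la Az,z\ra$ is nonnegative by \eqref{eq:CF}, hence weakly lower semicontinuous. As $z^k-P_Nz^k\to0$, it follows that $y\in N$ and $\la Ay,y\ra=0$. Therefore $\la F(-\tau y),y\ra=o(\tau)$.

Now apply \eqref{eq:Q}, on an admissible neighborhood of $C$, to the points $-\tau y$ and $z^k$, where $\tau>0$ is small. Letting $k\to\infty$, we get
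\[
\tau\liminf_k\la Fz^k,y\ra\ge\omega\big((1+\tau)\la F(-\tau y),y\ra\big)=o(\tau).
\]
Hence $\liminf_k\la Fz^k,y\ra\ge0$ and $\limsup_k\la Fz^k,z^k-y\ra\le0$. The $(S)_+$ property gives $z^k\to y$, so that $\la Fy,y\ra=0$. Strict pseudomonotonicity forces $y=0$, which proves \eqref{eq:R}.

Fix $\delta>0$ and put $a_k:=\|x^k-x^*\|^2$. By \eqref{eq:R} and since $x^k-P_Cx^k\to0$, there is $\eta>0$ such that, for large $k$, the inequality $a_k\ge\delta$ implies $\la Fx^k,x^k-x^*\ra\ge\eta$. By \eqref{eq:basic}, $a_{k+1}\le\max\{2\delta,a_k-\eta\lambda_k\}$ for large $k$. As $\sum_k\lambda_k=\infty$, we conclude that $\limsup_ka_k\le2\delta$.
\end{proof}

Without differentiability we work with averages. Let $\{\sigma_k\}_{k=0}^\infty$ be positive and nonincreasing. We call the blocks $I_j=\{m_j,\ldots,n_j-1\}$ \textit{long} if $W_j:=\sum_{k\in I_j}\sigma_k\lambda_k>0$ and $\sigma_{m_j}/W_j\to0$. We then write
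\[
\MM_j[u_k]:=\frac1{W_j}\sum_{k\in I_j}\sigma_k\lambda_ku_k.
\]
The weight of each fixed index tends to zero, and so $\MM_j[u_k]\to0$ whenever $u_k\to0$.

\begin{lemma}\label{th:means}
For long blocks and every $z\in C$, we have $\limsup_j\MM_j[\la Fx^k,x^k-z\ra]\le0$. If $F$ is monotone, then all weak cluster points of $\MM_j[x^k]$ belong to $S(C)$.
\end{lemma}

\begin{proof}
Put $a_k:=\|x^k-z\|^2$. Summation by parts gives $\sum_{k\in I_j}\sigma_k(a_k-a_{k+1})\le\sigma_{m_j}a_{m_j}$. The first assertion follows if we multiply \eqref{eq:basic} by $\sigma_k/W_j$ and sum over $I_j$. A weak cluster point $x$ of the means lies in $C$, because $d(\MM_j[x^k],C)\le\MM_j[d_k]\to0$. Monotonicity and the first assertion give $\la Fz,x-z\ra\le0$ for all $z\in C$, and \eqref{eq:minty} applies.
\end{proof}

\begin{proposition}\label{th:mono}
Let $F$ be monotone and satisfy condition (ii) of Theorem \ref{th:main}. If $C$ is admissible, then the sequence, plain or regularized, converges in norm to the unique solution $x^*$ of VI($F$, $C$).
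\end{proposition}

\begin{proof}
Put $a_k:=\|x^k-x^*\|^2$ and suppose that $\limsup_ka_k>2\delta>0$. Since
\[
\la Fx^k,x^k-x^*\ra\ge\la Fx^*,x^k-x^*\ra\ge-\|Fx^*\|d_k,
\]
Lemma \ref{th:basic} gives $a_{k+1}\le a_k+\lambda_k\eta_k$ with $0\le\eta_k\to0$. For $j\ge1$, choose $N\ge j$ such that $\lambda_k\le1$ and $\eta_k\le\delta/(j+1)$ for $k\ge N$. Then choose $n_j>m_j\ge N$ such that $a_{n_j}>2\delta$ and $j\le\sum_{k=m_j}^{n_j-1}\lambda_k\le j+1$. The resulting blocks are long for $\sigma_k\equiv1$, and
\begin{equation}\label{eq:far}
a_k>\delta\quad\text{for all }k\in I_j\text{ and all }j.
\end{equation}

Let $z^k:=P_Cx^k$ and $\xi_k:=(z^k,Fz^k,\la Fz^k,z^k\ra)$. The weak closure $X$ of this bounded sequence in $\HH\times\HH\times\RR$ is compact and metrizable. After passing to a subsequence of blocks, the $\MM_j$-averages of the point masses at $\xi_k$ converge weakly to a probability measure $\mu$ on $X$. We write the points of $X$ as $\xi=(y,v,c)$ and the barycenter of $\mu$ as $(\bar y,\bar v,\bar c)$. Then $\bar y\in C$. Since $z^k-x^k\to0$, Lemma \ref{th:means} gives
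\begin{equation}\label{eq:bary}
\bar c-\la\bar v,z\ra\le0\quad\text{for all }z\in C.
\end{equation}

The function $\Phi(\xi,\xi'):=c+c'-\la v,y'\ra-\la v',y\ra$ is separately continuous on $X\times X$. It is nonnegative, because $\Phi(\xi_k,\xi_l)=\la Fz^k-Fz^l,z^k-z^l\ra\ge0$. Hence
\[
\Psi(\xi):=\int\Phi(\xi,\xi')\,d\mu(\xi')=c+\bar c-\la v,\bar y\ra-\la\bar v,y\ra
\]
is continuous and nonnegative, while $\int\Psi\,d\mu=2(\bar c-\la\bar v,\bar y\ra)\le0$. Thus $\Psi$ vanishes on the support of $\mu$. For every $\xi$ in the support, $\Phi(\xi,\cdot)$ therefore vanishes on the support, too. In particular, $\Phi(\xi,\xi)=0$, that is, $c=\la v,y\ra$.

By \eqref{eq:bary} with $z=x^*$, some $\xi=(y,v,c)$ in the support satisfies $c-\la v,x^*\ra\le0$. It is the limit of points $\xi_{k_i}$ with $k_i\in\bigcup_jI_j$ and $k_i\to\infty$. We have $z^{k_i}\rightharpoonup y$ and $\la Fz^{k_i},z^{k_i}-y\ra\to c-\la v,y\ra=0$, so that $z^{k_i}\to y$ by the $(S)_+$ property. Hence $\la Fy,y-x^*\ra=c-\la v,x^*\ra\le0$, and $y=x^*$ by strict pseudomonotonicity. Thus $x^{k_i}\to x^*$, contrary to \eqref{eq:far}.
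\end{proof}

\begin{proposition}\label{th:zeros}
Let $F$ be monotone and satisfy condition (ii) of Theorem \ref{th:main}. If $C$ contains a zero of $F$ and the sequence is regularized, then it converges in norm to $x^*:=P_{S(C)}0$.
\end{proposition}

\begin{proof}
Let $z\in C$ and $Fz=0$. The function $\tau\mapsto\la F(x^*+\tau(z-x^*)),z-x^*\ra$ is nondecreasing, nonnegative at $0$ and zero at $1$. It therefore vanishes on $[0,1]$. If $Fx^*\ne0$, this contradicts strict pseudomonotonicity near $x^*$. Hence $Fx^*=0$ and $\la Fx^k,x^k-x^*\ra\ge0$. With $a_k:=\|x^k-x^*\|^2$, inequality \eqref{eq:basic} yields
\begin{equation}\label{eq:rec}
a_{k+1}\le a_k+2\beta_k\lambda_k(c_k-a_k),\qquad c_k:=\la x^*,x^*-x^k\ra+M^2\lambda_k/\beta_k.
\end{equation}

Let $c>0$ be an upper bound of the $c_k$ and fix $\tau>0$. Take $\sigma_k:=\beta_k$ and divide the indices into consecutive blocks with $W_j\to\tau$. These blocks are long. Since $\la x^*,x^*-x\ra\le0$ for all $x\in S(C)$, Lemma \ref{th:means} gives $\limsup_j\MM_j[c_k]\le0$. By \eqref{eq:rec}, $a_l\le a_k+2cW_j$ whenever $m_j\le k\le l\le m_{j+1}$. Summing \eqref{eq:rec} over $I_j$, we thus obtain
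\[
(1+2W_j)\,a_{m_{j+1}}\le a_{m_j}+4cW_j^2+2W_j\MM_j[c_k].
\]
It follows that $\limsup_ja_{m_j}\le2c\tau$ and $\limsup_ka_k\le4c\tau$. Finally, let $\tau\downarrow0$.
\end{proof}

\subsection{Traps}\label{sec:traps}

We now describe a configuration of sets which defeats every algorithm. In this subsection and the next one, the origin may be placed at any convenient point. Given orthonormal vectors $e,e'$ and a number $\theta$, we write
\[
t(z):=\la z,e\ra,\qquad w(z):=\la z,e'\ra,\qquad\pi z:=z-w(z)e',\qquad J_\theta z:=z+\theta\,t(z)e'.
\]
The linear isomorphism $J_\theta$ tilts the hyperplane $\{w=0\}$ onto $\{w=\theta t\}$.

\begin{definition}\label{def:trap}
A \textit{trap} for $F$ consists of orthonormal vectors $e,e'$, an admissible ball $B$, a nonempty open interval $\Theta\subseteq(0,1)$ and a countable family $\mathcal K$ of nonempty, closed and convex subsets of $\{w=0,\ |t|\le1\}$, with the following property. For each $\theta\in\Theta$, there are sets $K_1\supseteq K_2\supseteq\cdots$ in $\mathcal K$ such that, with $K_\infty:=\bigcap_nK_n$ and $C_n:=J_\theta K_n$ for $1\le n\le\infty$,
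\begin{enumerate}[(T1)]
\item $C_n\subseteq B$ and $S(C_n)\ne\emptyset$ for $1\le n\le\infty$;
\item $\sup_{z\in K_n}d(z,K_\infty)\to0$ and $K_1\cap\{t=0\}\subseteq K_\infty$;
\item $S(C_n)\subseteq B(y_n,\delta_n)$ for finite $n$, where $\delta_n\to0$ and the sequence $\{y_n\}_{n=1}^\infty$ has either no norm cluster point or infinitely many of them.
\end{enumerate}
\end{definition}

Fix a trap. For $\theta\in\Theta$, let $\theta_j:=2^{-j}\lfloor2^j\theta\rfloor$ and
\begin{equation}\label{eq:h}
h_\theta(z):=\sup_{j\ge1}\,2^{-j}\big(|w(z)-\theta_jt(z)|-2^{-j}\big)_+.
\end{equation}
The $j$th term is convex and $2^{1-j}$-Lipschitz continuous, and it vanishes at the origin. For rational weights $1=\kappa_1\ge\kappa_2\ge\cdots>0$, define the convex and Lipschitz continuous functions
\begin{equation}\label{eq:g}
f_n(z):=\max_{i\le n}\kappa_i\,d(\pi z,K_i),\qquad g_n:=\max\{f_n,h_\theta\},\qquad g_\infty:=\sup_ng_n.
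\end{equation}

\begin{lemma}\label{th:g}
Let $1\le n\le\infty$. Then $g_n^{-1}(0)=C_n$, and $d(z^k,C_n)\to0$ for every bounded sequence with $g_n(z^k)\to0$. The operator $T:=\prox_{g_n}$ is boundedly regular and $\fix T=C_n$.
\end{lemma}

\begin{proof}
If $z\in C_n$, then $\pi z\in K_n$ and
\begin{equation}\label{eq:strict}
|w(z)-\theta_jt(z)|=|\theta-\theta_j|\,|t(z)|<2^{-j}\quad\text{for all }j,
\end{equation}
so that $g_n(z)=0$. Conversely, let $\{z^k\}$ be bounded and $g_n(z^k)\to0$. Then $d(\pi z^k,K_n)\to0$, where for $n=\infty$ we use (T2). The estimate $|w-\theta t|\le2^jh_\theta+2^{-j}(1+|t|)$ holds for every $j$, and so $w(z^k)-\theta t(z^k)\to0$. Since $z-J_\theta\pi z=(w(z)-\theta t(z))e'$ and $\|J_\theta\|\le2$, we obtain
\[
d(z^k,C_n)\le|w(z^k)-\theta t(z^k)|+2d(\pi z^k,K_n)\to0.
\]
This also shows that $g_n^{-1}(0)=C_n=\fix T$. Finally, $x-Tx\in\partial g_n(Tx)$ gives $g_n(Tx)\le\la x-Tx,Tx-z\ra$ for $z\in C_n$. Together with the first part, this implies bounded regularity.
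\end{proof}

We treat two oracles for a function $g$ at the same time. The \textit{proximal oracle} accepts a point $q\in\HH$, and the \textit{epigraph oracle} accepts a pair $(q,\tau)\in\HH\times\RR$. Both return $(p,g(p))$, where $p$ is the minimizer of the strongly convex function
\begin{equation}\label{eq:oracle}
z\mapsto\tfrac12\|z-q\|^2+\ell(g(z)).
\end{equation}
Here $\ell(a):=a$ for the first oracle and $\ell(a):=\frac12(a-\tau)_+^2$ for the second. In the first case $p=\prox_gq$. In the second case, $(p,\max\{\tau,g(p)\})$ is the projection of $(q,\tau)$ onto the epigraph of $g$. The answers thus depend continuously on the queries. We call $p$ the \textit{answer point}.

\begin{proposition}\label{th:trap}
Suppose that $F$ has a trap. For every algorithm using one of these two oracles and every $\varrho>1/2$, there is a function $g=g_n$ of the form \eqref{eq:g}, $1\le n\le\infty$, for which the outputs converge in norm to a point of $S(C_n)$ with probability less than $\varrho$.
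\end{proposition}

\begin{proof}
Suppose that this probability is at least $\varrho$ for all functions \eqref{eq:g}.

\textit{Step 1: every answer comes from a fixed countable family.} Let $h_{\theta,N}$ be the maximum of the first $N$ terms in \eqref{eq:h}, with $h_{\theta,0}:=0$. Let $\mathcal G$ be the family of all functions $\max\{f_n,h_{\theta,N}\}$, where $n$ and $N$ are finite, and $\theta\in\Theta$ and the weights are arbitrary. Each of them is determined by finitely many rational numbers and members of $\mathcal K$. Hence $\mathcal G$ is countable.

Let $n$ be finite and let $(p,g_n(p))$ be the answer for $g_n$ to some query. We claim that it is also the answer to this query for some member of $\mathcal G$.

If $g_n(p)>0$, choose $N$ with $2^{-N}\|p\|<g_n(p)$. The terms of \eqref{eq:h} with $j>N$ do not exceed $2^{-N}\|z\|$, so that $g_n=\max\{f_n,h_{\theta,N}\}$ near $p$. The claim follows, because a local minimizer of a convex function is global.

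If $g_n(p)=0$, then $f_n(p)=0$ and, by \eqref{eq:strict}, each term of \eqref{eq:h} vanishes near $p$. For every $N$, we therefore have $h_\theta(z)\le2^{-N}\|z-p\|$ near $p$. Thus $0\le g_n(z)-f_n(z)=o(\|z-p\|)$. As $\ell$ is locally Lipschitz continuous, the functions \eqref{eq:oracle} for $g_n$ and for $f_n\in\mathcal G$ have the same directional derivatives at $p$. So $p$ minimizes both.

\textit{Step 2: choice of $\theta$.} Take a finite list of members of $\mathcal G$ and run the algorithm, answering the $i$th query by means of the $i$th member. The last answer point $p$ is a random variable. The events $\{t(p)\ne0,\ w(p)=\theta t(p)\}$ are disjoint for distinct $\theta$, and so only countably many of them have positive probability. There are countably many lists. We may therefore fix $\theta\in\Theta$ for which this event has probability zero for every list. This also fixes the sets $K_n$ and the points $y_n$.

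By Step 1, for each seed, every initial part of a run on a function $g_n$ with finite $n$ is produced by some list. Hence, almost surely, each answer point $p\in C_n$ of such a run satisfies $t(p)=0$. It then belongs to $K_n\cap\{t=0\}$, which is contained in $K_\infty$ by (T2). Thus, almost surely, every answer point satisfies
\begin{equation}\label{eq:alt}
g_n(p)>0\quad\text{or}\quad d(\pi p,K_\infty)=0.
\end{equation}

\textit{Step 3: choice of the weights.} Suppose that $\kappa_1,\ldots,\kappa_n$ have been chosen and run the algorithm on $g_n$. By our assumption and (T3), there is $k_n\ge n$ such that
\begin{equation}\label{eq:visit}
\|x^{k_n}-y_n\|\le\delta_n+1/n
\end{equation}
with probability at least $\varrho-1/n$. By \eqref{eq:alt}, we can choose a rational $\kappa_{n+1}\in(0,\kappa_n]$ so small that, with probability at least $1-1/n$, each of the first $k_n$ answer points satisfies
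\begin{equation}\label{eq:small}
\kappa_{n+1}\,d(\pi p,K_\infty)\le g_n(p).
\end{equation}
This defines all the weights, and hence $g_\infty$. For every $n$, we have
\[
g_n\le g_\infty\le\max\{g_n,\ \kappa_{n+1}d(\pi\,\cdot\,,K_\infty)\}.
\]
If an answer point $p$ for $g_n$ satisfies \eqref{eq:small}, then $g_\infty(p)=g_n(p)$. Since $\ell$ is nondecreasing, the same query receives the same answer for $g_\infty$. By induction on the queries, the runs on $g_n$ and on $g_\infty$ have the same output $x^{k_n}$ with probability at least $1-1/n$.

\textit{Step 4: the run on $g_\infty$.} For this run, let $V_n$ be the event \eqref{eq:visit}, let $A$ be the event that the outputs converge in norm, and let $x^\infty$ be their limit on $A$. Then $\PP(V_n)\ge\varrho-2/n$ and $\PP(A)\ge\varrho$, so that $\PP(A\cap V_n)\ge2\varrho-1-2/n$.

Let $\mathcal N$ be an infinite set of indices. With probability at least $2\varrho-1>0$, the event $A\cap V_n$ occurs for infinitely many $n\in\mathcal N$, and then $x^\infty$ is a norm cluster point of $\{y_n\}_{n\in\mathcal N}$. It follows that $\{y_n\}_{n=1}^\infty$ has a cluster point. Choosing $\mathcal N$ along a convergent subsequence, we also see that every cluster point $y$ satisfies $\PP(A\cap\{x^\infty=y\})\ge2\varrho-1$. Hence there are only finitely many cluster points. This contradicts (T3).
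\end{proof}

\subsection{Construction of traps}\label{sec:constr}

The first construction uses a convex arc consisting of solutions. Small perturbations of the arc confine the solutions to any prescribed part of it.

\begin{lemma}\label{th:curved}
Let $\dim\HH\ge3$. If $F$ is continuously differentiable and \eqref{eq:CF} fails, then $F$ has a trap.
\end{lemma}

\begin{proof}
Let $Fx\ne0$, $\|d\|=1$, $\la Fx,d\ra=0$ and $\la F'(x)d,d\ra<0$. Put $e:=-Fx/\|Fx\|$, choose a unit vector $e'\perp d,e$, and place the origin so that $x=e/2$. For $(u,t,\theta)$ near $(0,\frac12,0)$, set
\[
m(u,t,\theta):=-\frac{\la Fz,d\ra}{\la Fz,e+\theta e'\ra},\qquad z:=J_\theta(ud+te).
\]
At $(0,\frac12,0)$, the denominator is negative, $m=0$ and $\partial_um<0$. Choose $a\in(0,\frac14)$ such that, for $|u|,|t-\frac12|,|\theta|\le a$, the point $z$ lies in a fixed admissible ball $B$, the denominator is negative, $|m|\le\frac12$ and $\partial_um+m\,\partial_tm<0$. Let $\Theta:=(0,a)$. For a concave function $\psi$ on $[-a,a]$ with $|\psi-\frac12|<a$, put
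\[
K(\psi):=\{ud+te\mid|u|\le a,\ \tfrac12-a\le t\le\psi(u)\}.
\]
Let $\mathcal K$ consist of the sets $K(\psi)$ for which $\psi$ is a polynomial with rational coefficients.

Fix $\theta\in\Theta$ and omit it from the arguments of $m$. The solution of $\varphi'=m(u,\varphi)$, $\varphi(0)=\frac12$, exists on $[-a,a]$ and satisfies $|\varphi-\frac12|\le a/2$. It is of class $C^2$, and $\varphi''<0$. Let $\{u_n\}_{n=1}^\infty$ be a dense sequence in $(-a,a)$ and let $\psi_0:\equiv\frac12+a$. We construct rational polynomials $\psi_n$ such that, on $[-a,a]$,
\begin{gather}
\psi_n''<0,\qquad\varphi<\psi_n<\min\{\psi_{n-1},\varphi+1/n\},\label{eq:psi1}\\
(u_n-u)\big(\psi_n'(u)-m(u,\psi_n(u))\big)>0\quad\text{whenever }|u-u_n|\ge1/n.\label{eq:psi2}
\end{gather}
These conditions define an open subset of $C^2[-a,a]$, and so it suffices to satisfy them with a $C^2$ function. Let $b(u):=\partial_tm(u,\varphi(u))$, choose a polynomial $\nu$ with $|\nu'-b|<1/(2n)$ on $[-a,a]$, and put $\chi(u):=\exp\big(\nu(u)-\frac12(u-u_n)^2\big)$. For $\psi:=\varphi+\eta\chi$, we have, uniformly as $\eta\downarrow0$,
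\[
\frac{\psi'-m(u,\psi)}{\eta}\to\chi'-b\chi=(\nu'-b+u_n-u)\chi.
\]
Hence $\psi$ satisfies \eqref{eq:psi1} and \eqref{eq:psi2} for small $\eta>0$.

Let $K_n:=K(\psi_n)$, so that $K_\infty=K(\varphi)$. These sets are compact and two-dimensional, and they do not meet $\{t=0\}$. Thus (T1) and (T2) hold. A point $J_\theta(ud+te)\in C_n$ solves VI($F$, $C_n$) if and only if
\[
\tilde t-t\le m(u,t)(\tilde u-u)\quad\text{for all }\tilde ud+\tilde te\in K_n.
\]
Taking $\tilde u=u$, we see that $t=\psi_n(u)$. Moving along the graph of $\psi_n$ from $u$ toward $u_n$, we then get $(u_n-u)(\psi_n'(u)-m(u,t))\le0$. By \eqref{eq:psi2}, $|u-u_n|<1/n$. Therefore (T3) holds with $y_n:=J_\theta(u_nd+\varphi(u_n)e)$, a sequence whose cluster points fill an arc.
\end{proof}

The second construction starts from a set with many exact or approximate solutions. We single them out one at a time by pushing them slightly in the direction of $-F$.

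\begin{lemma}\label{th:flat}
Let $\dim\HH\ge3$. If $F$ satisfies {\rm(Q)} and condition (ii) of Theorem \ref{th:main} fails, then $F$ has a trap.
\end{lemma}

\begin{proof}
After a translation, there is an admissible set $C\ni0$ for which one of the following cases occurs:
\begin{enumerate}[(a)]
\item some $y\in C\setminus\{0\}$ satisfies $\la F0,y\ra\ge0\ge\la Fy,y\ra$;
\item there are $v^k\in C$ with $v^k\rightharpoonup0$, $\inf_k\|v^k\|>0$ and $\limsup_k\la Fv^k,v^k\ra\le0$.
\end{enumerate}
Write $F0=-\gamma e$ with $\gamma>0$ and $\|e\|=1$. Let $L$ be a Lipschitz constant of $F$ on $B(0,3)$. Fix $r\in(0,1]$ with $24Lr\le\gamma$ and, in case (b), $r\le\inf_k\|v^k\|$. The ball $B:=B(0,3r)$ is admissible. Put $b_n:=2^{-n}r$ for $n\ge1$.

\textit{Step 1.} We find a unit vector $e'\perp e$ and points $y_n\perp e,e'$, with no norm cluster point or with infinitely many, such that
\begin{equation}\label{eq:yn}
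\|y_n\|\le r\quad\text{and}\quad|\la Fy_n,y_l\ra|\le\gamma b_n/16\quad\text{for all }n,l\ge1.
\end{equation}

In case (a), Lemma \ref{th:Q}(ii), applied to a constant sequence, gives $\la F(\tau y),y\ra=0$ for $\tau\in[0,1]$. In particular, $y\perp e$. Choose $e'\perp e,y$ and let $\{y_n\}$ be a dense sequence in the segment $[0,y]\cap B(0,r)$.

In case (b), $\HH$ is infinite-dimensional. Choose $e',e''$ such that $e,e',e''$ are orthonormal, and put $E:=\{e,e',e''\}^\perp$. By Lemma \ref{th:Q}(ii), the weakly null sequence $\tilde v^k:=rv^k/\|v^k\|$ satisfies $\la F\tilde v^k,\tilde v^k\ra\to0$. The points $z^k:=P_E\tilde v^k$ satisfy $z^k-\tilde v^k\to0$. Hence $z^k\rightharpoonup0$, $r\ge\|z^k\|\to r$ and $\la Fz^k,z^k\ra\to0$.

Let $d\in E$. Apply \eqref{eq:Q} on $B$ to the points $\tau d$ and $z^k$, where $\tau>0$ is small. Letting $k\to\infty$ and dividing by $\tau$, we get
\[
-\limsup_k\la Fz^k,d\ra\ge\omega\big(-\la F(\tau d),d\ra\big).
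\]
The right-hand side tends to zero as $\tau\downarrow0$. The same applies to $-d$, and so $\la Fz^k,d\ra\to0$ for every $d\in E$. We can now choose a subsequence $\{y_n\}$ of $\{z^k\}$ inductively so that $|\la Fy_n,y_l\ra|\le\gamma b_n/16$ for $l\le n$ and $|\la Fy_l,y_n\ra|\le\gamma b_l/16$ for $l<n$. It satisfies \eqref{eq:yn} and has no norm cluster point.

\textit{Step 2.} Define
\[
Y:=\overline{\conv}\{\pm3y_l\mid l\ge1\},\qquad K_n:=\conv\big(Y\cup\{y_n+b_ne\}\big),
\]
$\mathcal K:=\{K_n\mid n\ge1\}$ and $\Theta:=(0,1)$. The sets $K_n$ are weakly compact. They decrease, because
\[
y_{n+1}+b_{n+1}e=\tfrac12(y_n+b_ne)+\tfrac12(2y_{n+1}-y_n)\quad\text{and}\quad2y_{n+1}-y_n\in Y.
\]
Every point of $K_n$ lies within distance $b_n$ of $Y$. Thus $K_\infty=Y=K_1\cap\{t=0\}$, and (T2) holds. Moreover, $C_\infty=Y$ and $0\in S(Y)$, since $F0\perp Y$.

Fix $\theta\in\Theta$ and a finite $n$. Then $C_n=\conv(Y\cup\{u\})$, where $u:=y_n+b_n(e+\theta e')$. We have $\|u-y_n\|\le2b_n$ and $\|u\|\le2r$, so that $C_n\subseteq B$. For every $v\in Y$, it follows from \eqref{eq:yn} that
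\begin{align*}
\la Fu,u-v\ra&=\la Fy_n,y_n-v\ra+\la Fu-Fy_n,y_n-v\ra+b_n\la Fu,e+\theta e'\ra\\
&\le\gamma b_n/4+8Lrb_n+b_n(4Lr-\gamma)\le-\gamma b_n/4<0.
\end{align*}
Hence $\la Fu,z-u\ra>0$ for all $z\in C_n\setminus\{u\}$, and $u\in S(C_n)$. By \eqref{eq:Q}, each such $z$ also satisfies $\la Fz,z-u\ra>0$ and is therefore not a solution. So $S(C_n)=\{u\}\subseteq B(y_n,2b_n)$, which gives (T1) and (T3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Condition (ii) implies (iii) by Propositions \ref{th:smooth} and \ref{th:mono}. For monotone $F$, it implies (iv) by Propositions \ref{th:mono} and \ref{th:zeros}, in view of the observation following Lemma \ref{th:minty}. We have already noted that each of (iii) and (iv) implies (i).

Suppose that (ii) fails. If $F$ satisfies (Q), then it has a trap by Lemma \ref{th:flat}. Otherwise, $F$ is not monotone. It is then continuously differentiable and violates \eqref{eq:CF} by Lemma \ref{th:Q}(i), so that it has a trap by Lemma \ref{th:curved}. Let $B$ be the ball of the trap. By Lemma \ref{th:g} and (T1), all the operators $\prox_{g_n}$ are of the kind described in Definition \ref{def:solv}. Proposition \ref{th:trap}, applied to the proximal oracle, shows that (i) fails.
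\end{proof}

\section{VIs over the intersection of two sets}\label{sec:two}

In the principal application of \cite{GRZ}, the set $C$ is a finite intersection, and the cutters may be built from the projections onto its members. Exact projections carry more information than general cutters. Nevertheless, they lead to the same class of operators, even if there are only two sets.

\begin{theorem}\label{th:two}
Let $F$ be as in Theorem \ref{th:main} and let $\dim\HH\ge4$. Then conditions (i)--(iii) of that theorem are equivalent to the following one.

For every closed ball $B$, there are an algorithm and $\varrho>1/2$ such that, whenever $C',C''$ is a boundedly regular pair, $C:=C'\cap C''$ is an admissible subset of $B$ and $S(C)\neq\emptyset$, the outputs obtained with the oracle $q\mapsto(P_{C'}q,P_{C''}q)$ converge in norm to a point of $S(C)$ with probability at least $\varrho$.
\end{theorem}

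\begin{proof}
Assume (iii). Let $T_k$ be the projection onto whichever of the two sets is more distant from $x^k$. Then \eqref{eq:reg} holds with $s=1$, and the plain method has the required property.

Assume now that (ii) fails. Since $\dim\HH\ge4$, for each of the traps constructed above there is a unit vector $e''$ orthogonal to $e$, $e'$ and all members of $\mathcal K$. For $g=g_n$ as in \eqref{eq:g}, put
\[
C':=\{e''\}^\perp,\qquad C'':=\{z+\tau e''\mid z\in C',\ \tau\ge g(z)\}.
\]
Then $C'\cap C''=C_n$. A bounded sequence which approaches both sets differs by a null sequence from points $z^k+\tau_ke''$ with $z^k\in C'$ and $g(z^k)\le\tau_k\to0$. By Lemma \ref{th:g}, the pair is boundedly regular.

We have $g(z+\tau e'')\ge g(z)$ for $z\in C'$. Hence, for $q\in C'$, the answer point $p$ of the epigraph oracle at $(q,\tau)$ lies in $C'$, and
\[
P_{C'}(q+\tau e'')=q,\qquad P_{C''}(q+\tau e'')=p+\max\{\tau,g(p)\}\,e''.
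\]
An algorithm using the two projections can thus be simulated with the epigraph oracle, and Proposition \ref{th:trap} applies.
\end{proof}

\section{Consequences and examples}\label{sec:ex}

\begin{corollary}\label{th:linear}
Let $\dim\HH\ge3$. A nonzero bounded linear operator $A\colon\HH\to\HH$ is solvable by cutters if and only if it is strongly monotone.
\end{corollary}

\begin{proof}
A strongly monotone operator satisfies condition (ii) of Theorem \ref{th:main}. Conversely, assume (ii). Strict pseudomonotonicity on small balls gives $\la Ad,d\ra>0$ whenever $d\ne0$ is orthogonal to some nonzero vector in the range of $A$. The range cannot be one-dimensional, as a vector $d\neq0$ orthogonal to it would violate this inequality. Hence every $d\ne0$ is orthogonal to a nonzero vector in the range, and $\la Ad,d\ra>0$.

Suppose that $\la Ad^k,d^k\ra\to0$ for some unit vectors $d^k$. By the weak lower semicontinuity of the quadratic form, $d^k\rightharpoonup0$. If $B(x,r)$ is admissible, then the points $x+rd^k$ violate the $(S)_+$ property. Thus $A$ is strongly monotone.
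\end{proof}

\begin{example}[Weak, but no norm convergence]\label{ex:weak}
On $\ell_2$, let $Fx:=(x_i/i)_{i\ge1}$. This is the gradient of a strictly convex quadratic function, and VI($F$, $C$) has exactly one solution for each nonempty, bounded, closed and convex $C$. By Lemma \ref{th:means}, the averages $\sum_{k\le j}\lambda_kx^k/\sum_{k\le j}\lambda_k$ of every plain outer approximation sequence converge weakly to it. By Corollary \ref{th:linear}, $F$ is not solvable by cutters. In contrast with the Fej\'er monotone methods of \cite{BC01}, this weakly convergent method therefore has no modification that always converges in norm.
\end{example}

\begin{example}
Let $\dim\HH\ge3$. The operator $Fx:=x/(1+\|x\|^2)$ is not monotone. It satisfies condition (ii), because it is the identity multiplied by a function which lies between two positive constants on each bounded set. The plain method therefore converges on all admissible sets. On the other hand, a nonzero constant operator is monotone, but it is not solvable by cutters.
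\end{example}

It remains to examine the hypotheses of Theorem \ref{th:main}. Let $T\colon\RR^n\to\RR^n$ be firmly nonexpansive, with $\emptyset\neq C:=\fix T\subseteq B$. By querying a dense sequence $\{q_i\}_{i=1}^\infty$, an algorithm obtains the compact and convex sets
\[
O_k:=\{z\in B\mid\la z-Tq_i,q_i-Tq_i\ra\le0\text{ for all }i\le k\}.
\]
They decrease and, by the continuity of $T$, their intersection is $C$.

\begin{proposition}\label{th:plane}
Every continuous $F\colon\RR^2\to\RR^2$ is solvable by cutters, with a deterministic algorithm. Hence Theorem \ref{th:main} fails in the plane.
\end{proposition}

\begin{proof}
Fix a continuous surjection $\Gamma\colon[0,1]\to B$. For a nonempty compact set $A\subseteq B$, put $\sel A:=\Gamma(\min\Gamma^{-1}(A))$. If such sets $A_k$ decrease, then $\sel A_k$ converges to a point of $\bigcap_kA_k$. Let $D_k:=\{q_i\mid i\le k,\ Tq_i=q_i\}$, let $\delta_k$ be the largest number in $\{0\}\cup\{2^i\mid i\in\mathbb Z\}$ not exceeding $\diam O_k$, and define the compact sets
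\begin{align*}
A_k&:=\{x\in O_k\mid\la Fx,z-x\ra\ge0\text{ for all }z\in D_k\}\supseteq S(C)\neq\emptyset,\\
Z_k&:=\{x\in O_k\mid\la Fx,u-v\ra=0\text{ for some }u,v\in O_k\text{ with }\|u-v\|\ge\delta_k\}.
\end{align*}
If $D_k$ contains three noncollinear points, output $\sel A_k$. Otherwise, output $\sel Z_k$ if $Z_k\ne\emptyset$, and any point of $S(O_k)$ if $Z_k=\emptyset$.

If $C$ has an interior point, then the first rule eventually applies, $\bigcup_kD_k$ is dense in $C$ and $\bigcap_kA_k=S(C)$. If $C$ is a singleton, then every choice of points in $O_k$ converges to it.

Let $C$ be a nondegenerate segment. Then $\delta_k$ is eventually a constant in $(0,\diam C]$. From then on, the sets $Z_k$ decrease to the set $Z\subseteq S(C)$ of those points of $C$ at which $F$ is orthogonal to the segment. If $Z\ne\emptyset$, we are done. If $Z=\emptyset$, then the last rule eventually applies and $S(C)$ consists of one endpoint. Every cluster point of a sequence of points in $S(O_k)$ belongs to $S(C)$, and so the outputs converge to this endpoint.
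\end{proof}

If $T=P_C$, then the rule $\sel A_k$ with $D_k:=\{Tq_i\mid i\le k\}$ solves VI($F$, $C$) for every continuous $F$ on $\RR^n$. The obstruction in Lemma \ref{th:curved} is thus caused by the limited information in a cutter, not by the computational difficulty of nonmonotone problems.

\begin{example}[Lipschitz continuity alone does not suffice]\label{ex:rough}
Let $E\subseteq\RR$ be a measurable set such that both $E$ and its complement meet every interval in positive measure. Put $\psi(u):=\int_0^u(2\cdot1_E-1)$. This function is Lipschitz continuous and is monotone on no interval. On $\RR^3$, define
\[
F(u,t,w):=(-\psi(u),1,w).
\]
At a point where $\psi'(u)=1$, the direction $(1,\psi(u),0)$ shows that $F$ is not pseudomonotone. Nevertheless, $F$ is solvable by cutters.

To see this, for a nonempty, compact and convex $D$ and $\sigma\in\RR$, let $z_D(\sigma)$ be the unique minimizer over $D$ of $\frac12(u-\sigma)^2-\psi(\sigma)u+t+\frac12w^2$. Let $\Delta_D(\sigma)$ be its first coordinate minus $\sigma$. By compactness and uniqueness, $z_C$ is continuous, and $z_{O_k}(\sigma_k)\to z_C(\sigma)$ whenever $\sigma_k\to\sigma$. If $\Delta_C(\sigma)=0$, then $z_C(\sigma)\in S(C)$. Any two solutions satisfy $\la Fz-Fz',z-z'\ra\le0$, so that $\psi$ is nondecreasing on the zero set of $\Delta_C$. Hence $\Delta_C$ vanishes on no interval.

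Call $[a,b]$ \textit{good} if $a<b$ are rational and $\Delta_C(a)>0>\Delta_C(b)$. A sufficiently large rational interval, determined by $B$ alone, is good. Every good interval contains a good one of at most two thirds of its length: divide it at a rational point of its middle third at which $\Delta_C\neq0$.

Enumerate the triples $(a,b,l)$ with rational $a<b$ and integer $l\ge1$. Call a triple \textit{alive at time} $k$ if $\Delta_{O_i}(a)\ge1/l$ and $\Delta_{O_i}(b)\le-1/l$ whenever $l\le i\le k$. Triples with $l>k$ are alive, and an interval is good exactly when it belongs to a triple which stays alive forever. At time $k$, start from the large interval and choose $k$ nested intervals. Each is taken from the first living triple whose interval lies in the previous one and has at most two thirds of its length. By induction on $j$, the $j$th interval is eventually constant and good. The left endpoint $\sigma_k$ of the last interval thus converges to a zero of $\Delta_C$, and the outputs $z_{O_k}(\sigma_k)$ converge to a solution.
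\end{example}

\begin{remark}
Example \ref{ex:rough} shows that, for general Lipschitz continuous operators, (i) does not imply (ii) in Theorem \ref{th:main}. We do not know whether (i) still implies (iii) for them. For nonmonotone $F$, we make no claim about the behavior of the method on sets which are not admissible.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AC}
H.~Attouch and M.-O. Czarnecki.
\newblock Asymptotic behavior of coupled dynamical systems with multiscale aspects.
\newblock {\em J. Differential Equations}, 248:1315--1344, 2010.

\bibitem{BP}
A.~B. Bakushinskii and B.~T. Polyak.
\newblock On the solution of variational inequalities.
\newblock {\em Soviet Math. Dokl.}, 15:1705--1710, 1974.

\bibitem{BC01}
H.~H. Bauschke and P.~L. Combettes.
\newblock A weak-to-strong convergence principle for Fej\'er-monotone methods in Hilbert spaces.
\newblock {\em Math. Oper. Res.}, 26:248--264, 2001.

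\bibitem{BC11}
H.~H. Bauschke and P.~L. Combettes.
\newblock {\em Convex analysis and monotone operator theory in Hilbert spaces}.
\newblock Springer, New York, 2011.

\bibitem{BI}
J.~Y. Bello~Cruz and A.~N. Iusem.
\newblock An explicit algorithm for monotone variational inequalities.
\newblock {\em Optimization}, 61:855--871, 2012.

\bibitem{BCCH}
R.~I. Bo\c t, E.~Chenchene, E.~R. Csetnek, and D.~A. Hulett.
\newblock Fast diagonal methods for hierarchical variational inequalities.
\newblock arXiv:2612.45819.

\bibitem{Bro}
F.~E. Browder.
\newblock Fixed point theory and nonlinear problems.
\newblock {\em Bull. Amer. Math. Soc. (N.S.)}, 9:1--39, 1983.

\bibitem{Bru}
R.~E. Bruck.
\newblock On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space.
\newblock {\em J. Math. Anal. Appl.}, 61:159--164, 1977.

\bibitem{Ce}
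A.~Cegielski.
\newblock {\em Iterative methods for fixed point problems in Hilbert spaces}.
\newblock Lecture Notes in Mathematics 2057. Springer, Heidelberg, 2012.

\bibitem{CGRZ13}
A.~Cegielski, A.~Gibali, S.~Reich, and R.~Zalas.
\newblock An algorithm for solving the variational inequality problem over the fixed point set of a quasi-nonexpansive operator in Euclidean space.
\newblock {\em Numer. Funct. Anal. Optim.}, 34:1067--1096, 2013.

\bibitem{CGRZ19}
A.~Cegielski, A.~Gibali, S.~Reich, and R.~Zalas.
\newblock Outer approximation methods for solving variational inequalities defined over the solution set of a split convex feasibility problem.
\newblock arXiv:1908.07398.

\bibitem{CG}
Y.~Censor and A.~Gibali.
\newblock Projections onto super-half-spaces for monotone variational inequality problems in finite-dimensional space.
\newblock {\em J. Nonlinear Convex Anal.}, 9:461--475, 2008.

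\bibitem{CF}
J.-P. Crouzeix and J.~A. Ferland.
\newblock Criteria for differentiable generalized monotone maps.
\newblock {\em Math. Programming}, 75:399--406, 1996.

\bibitem{DM}
R.~D\'iaz~Mill\'an.
\newblock A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence.
\newblock arXiv:2606.17640.

\bibitem{Fu}
M.~Fukushima.
\newblock A relaxed projection method for variational inequalities.
\newblock {\em Math. Programming}, 35:58--70, 1986.

\bibitem{GRZ15}
A.~Gibali, S.~Reich, and R.~Zalas.
\newblock Iterative methods for solving variational inequalities in Euclidean space.
\newblock {\em J. Fixed Point Theory Appl.}, 17:775--811, 2015.

\bibitem{GRZ}
A.~Gibali, S.~Reich, and R.~Zalas.
\newblock Outer approximation methods for solving variational inequalities in Hilbert space.
\newblock {\em Optimization}, 66:417--437, 2017. arXiv:1702.00812.

\bibitem{Go}
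E.~M. Gold.
\newblock Language identification in the limit.
\newblock {\em Information and Control}, 10:447--474, 1967.

\bibitem{HS}
P.~Hartman and G.~Stampacchia.
\newblock On some non-linear elliptic differential-functional equations.
\newblock {\em Acta Math.}, 115:271--310, 1966.

\bibitem{KS}
S.~Karamardian and S.~Schaible.
\newblock Seven kinds of monotone maps.
\newblock {\em J. Optim. Theory Appl.}, 66:37--46, 1990.

\bibitem{NY}
A.~S. Nemirovsky and D.~B. Yudin.
\newblock {\em Problem complexity and method efficiency in optimization}.
\newblock Wiley, New York, 1983.

\bibitem{Ne}
E.~Neumann.
\newblock Computational problems in metric fixed point theory and their Weihrauch degrees.
\newblock {\em Log. Methods Comput. Sci.}, 11(4), 2015.

\bibitem{Ta}
L.~Tartar.
\newblock Compensated compactness and applications to partial differential equations.
\newblock In {\em Nonlinear analysis and mechanics: Heriot-Watt Symposium, Vol. IV}, pages 136--212. Pitman, Boston, 1979.

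\bibitem{YO}
I.~Yamada and N.~Ogura.
\newblock Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings.
\newblock {\em Numer. Funct. Anal. Optim.}, 25:619--655, 2004.

\bibitem{ZCXZ}
H.~Zhang, L.~Chen, J.~Xu, and J.~Zhang.
\newblock Functionally constrained algorithm solves convex simple bilevel problems.
\newblock arXiv:2409.06530.

\end{thebibliography}

\end{document}
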